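# Analysis of Double Sweep Optimized Schwarz Methods: Sparse Transmission Conditions for Symmetric Diagonally Dominant M-Matrices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sweeping methods solve a boundary value problem strip by strip, once in each direction, and replace the part of the domain already visited by a transmission condition. Analytic incomplete LU (AILU) [7] and the sweeping preconditioners [5, 6] are of this kind, and belong to the class of Double Sweep Optimized Schwarz Methods (DOSMs) [8]. With exact Dirichlet-to-Neumann (DtN) operators one double sweep suffices, but these operators are dense. The basic question is how much of them must be kept for convergence to be independent of the number $N$ of strips.

For $\eta-\Delta$, Gander and Zhang [9] observed that local conditions deteriorate with $N$, and that their perfectly matched layers (PMLs) need a number of mesh points growing linearly in $N$. Their analysis, like the one in [10], uses separation of variables. So do the much thinner layers obtained from rational approximation [12]. For rough coefficients one can use hierarchical matrices, but the rank bounds in [2] depend on the contrast. We study here the problem

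$$\eta(x) u-\nabla\cdot(\alpha(x)\nabla u)=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad \eta\ge0,\quad \alpha>0, \tag{1}$$

and assume only that its discretization is a *network matrix*: symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. This covers $(2d+1)$-point differences, two-point flux finite volumes, and mass-lumped linear elements on nonobtuse meshes. We use the DOSM with an approximate DtN condition on the left of each strip and a Dirichlet condition on the right, and prove three results.

* For every network matrix, every strip decomposition with $n$ interface unknowns in total, and every $\rho\in(0,1)$, there are transmission matrices with **$O(\rho^{-2}\log^2 n)$ entries per row on average** for which the convergence factor is at most $\rho$. The constant is absolute: it does not depend on $N$, the mesh, the dimension or the coefficients. No coarse space is used (Section 4).
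* An average of order $\log n$ entries per row is necessary for symmetric transmission matrices to reach a small fixed convergence factor, even for the constant coefficient five-point scheme with periodic interfaces (Section 5).
* The sparse matrices are constructed from the exact factorization. If auxiliary unknowns are allowed, a PML of at most $\lceil\log_2N\rceil$ sparse layers also gives the factor $\rho$, and a randomized algorithm builds it in nearly linear time (Section 6).

The first result is a case of Theorem 1, which shows that **a network matrix has an accurate incomplete Cholesky factorization with $O(n\log^2n)$ entries in every prescribed elimination order**, pointwise or by blocks. For the lexicographic order on model problems, the classical results are the condition number $O(h^{-1})$ of modified incomplete factorizations [11] and the factor $1-O(h^{1/3})$ of AILU [7]. Accurate factors of nearly linear size are known for a random order [14] and for an order chosen by the algorithm [13]. These orders are not sweeps, and we know of no such result for a prescribed order. We do not treat the Helmholtz case.

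## 2 Iteration Matrix of the Discrete DOSM

We use the same symbol for a symmetric matrix and its quadratic form, and write $|X|\le Y$ for $-Y\le X\le Y$. We add to the unknowns a ground node $0$, at which all vectors vanish. A network matrix then has the form

$$A(u)=\sum_e w_e|d_eu|^2,\qquad w_e\ge0,\qquad d_eu:=u_x-u_y,$$

where $e=\{x,y\}$ runs over all pairs of nodes, each with a fixed orientation. Eliminating a node $z$ adds $w_{xz}w_{yz}/\sum_tw_{tz}$ to $w_{xy}$, so Schur complements have the same form.

We partition the edges of positive weight into $N\ge2$ strips, so that each unknown belongs to one strip or to two consecutive ones. Let $\Gamma_j$ be the set of unknowns shared by strips $j$ and $j+1$, with $\Gamma_0=\Gamma_N=\emptyset$. Eliminating the interior unknowns leaves a network matrix on the interfaces, which we again call $A$:

$$A(u)=\sum_{j=1}^NA_j(u_{j-1},u_j),\qquad A_j=\begin{pmatrix}K_j&-F_j\\-F_j^T&K_j'\end{pmatrix},\qquad u_j:=u|_{\Gamma_j}.$$

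Let $P_j$ be a symmetric transmission matrix on $\Gamma_j$. To study the error we set $f=0$. Given data $g_j^l,g_j^r$, subdomain $j$ computes its left trace $x$ and passes on new data,

$$(P_{j-1}+K_j)x-F_jg_j^r=g_j^l,\qquad g_{j+1}^l=F_j^Tx+(P_j-K_j')g_j^r,\qquad g_{j-1}^r=x .$$

As in [9], the forward sweep updates $g^l$ and the backward sweep updates $g^r$.

Let $\hat Z:=\operatorname{diag}(P_j+K_{j+1})$, assumed invertible. Let $\hat R$ be block bidiagonal with diagonal $\hat Z$ and blocks $\hat R_{j,j+1}=-F_{j+1}$. If $u$ is the vector of Dirichlet data $g^r$, the left traces $v$ computed in the forward sweep satisfy $\hat R^T(v-u)=-Au$. The backward sweep gives new data $u'$ with $\hat R(u'-u)=\hat Z(v-u)$. The iteration matrix is therefore

$$T=I-M^{-1}A,\qquad M:=\hat R^T\hat Z^{-1}\hat R . \tag{2}$$

It is self-adjoint in the $A$ inner product, so its spectral radius equals its energy norm $\|T\|_A$. We have $M=A$ when each $P_j$ is the exact DtN matrix $S_j$, the Schur complement of $A_1+\dots+A_j$ on $\Gamma_j$.

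## 3 An Inequality for the Exact Factors

Let now $A$ be any network matrix on a set $V$ of $n$ unknowns, and let $V_1,\dots,V_J$ be any ordered partition of $V$ into nonempty sets. Let $A^{(j)}$ be the Schur complement left after eliminating $V_1,\dots,V_{j-1}$. Block elimination gives

$$A=R^TZ^{-1}R,$$

where block row $j$ of $R$ consists of the rows $V_j$ of $A^{(j)}$, and $Z$ is the block diagonal of $R$.

For a pair $e$, let $j(e)$ be the index of the first block containing an end of $e$. Let $\omega_e\ge0$ be the weight of $e$ in $A^{(j(e))}$, and put $\partial_ez:=d_e(z1_{V_{j(e)}})$. Then

$$z^*Ru=\sum_e\omega_e\,\overline{\partial_ez}\,d_eu,\qquad Z(z)=\sum_e\omega_e|\partial_ez|^2 . \tag{3}$$

The Cauchy–Schwarz inequality and the bounds $A^{(j)}(u)\le A(u)$ give, for complex $z$ and $u$,

$$\Big|\sum_e\omega_e\,\overline{\partial_ez}\,d_eu\Big|\le Z(z)^{1/2}A(u)^{1/2},\qquad \sum_e\omega_e|d_eu|^2\le nA(u). \tag{4}$$

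Our goal in this section is to move the absolute value inside the first sum at a logarithmic cost. This is similar in spirit to the localization of electrical flows in [17], but here the order is arbitrary. The idea is to test (4) with an oscillating function for which the real parts of all terms have the same sign.

**Lemma 1** *Let $r>0$, and let $v$ and $\phi$ be real vectors with $0\le\phi\le r$. Let $\kappa_e:=4\sin^2(d_ev/(2r))$, and let $\phi_e$ be the mean of the values of $\phi1_{V_{j(e)}}$ at the two ends of $e$. Then*

$$X:=r\sum_e\omega_e\phi_e\kappa_e\le Z(\phi)+\sum_ew_e\min(|d_ev|,2r)^2 .$$

*Proof* Put $g:=\mathrm e^{\mathrm iv/r}$, $z:=\phi g$ and $u:=r(g-1)$. Let $e=\{x,y\}$, and let $a,b\in[0,r]$ be the values of $\phi1_{V_{j(e)}}$ at $x,y$. Then $|g_x-g_y|^2=\kappa_e$, and

$$\operatorname{Re}\big[\overline{(ag_x-bg_y)}(g_x-g_y)\big]=\phi_e\kappa_e,\qquad |ag_x-bg_y|^2=(a-b)^2+ab\,\kappa_e .$$

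The first identity gives $\operatorname{Re}z^*Ru=X$. Since $ab\le r\phi_e$, the second gives $Z(z)\le Z(\phi)+X$. By (4),

$$2X\le Z(z)+A(u)\le Z(\phi)+X+A(u).$$

It remains to note that $|d_eu|\le\min(|d_ev|,2r)$. □

We next sum over the scales $r$. To obtain a bound independent of the contrast, we collapse distances far below the current scale, a device familiar from metric embeddings [15].

**Lemma 2** *Let $B:=500\log_2(2n)$. For all real $z$ and $u$,*

$$\sum_e\omega_e|\partial_ez|\,|d_eu|\le B\,Z(z)^{1/2}A(u)^{1/2}.$$

*Proof* We first define the collapse. The values of a real vector $h$, including the value $0$ at the ground, cut out at most $n$ bounded gaps on the real line. For $\delta>0$, let $\Phi$ be continuous with $\Phi(0)=0$, with slope $0$ on the gaps of length at most $\delta$, and with slope $1$ elsewhere. Put $h^\delta:=\Phi(h)$. For any two values $p,q$ of $h$,

$$|p-q|-n\delta\le|\Phi(p)-\Phi(q)|\le|p-q|,\qquad \Phi(p)=\Phi(q)\ \text{ if }|p-q|\le\delta . \tag{5}$$

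Since $0$ is a value and $\Phi(0)=0$, this applies to both $d_eh$ and $\partial_eh$.

By homogeneity we assume $Z(z)=A(u)=1$. The pairs with $|d_eu|\le|\partial_ez|$ contribute at most $1$, by (3). Those with $|\partial_ez|\le|d_eu|/n$ contribute at most $1$, by (4). Each remaining pair has a unique scale $r\in2^{\mathbb Z}$ with $r<|d_eu|\le2r$, and then $r/n<|\partial_ez|<2r$.

For each $r\in2^{\mathbb Z}$ we apply Lemma 1 to

$$v^{(r)}:=u^{r/(2n)},\qquad \phi^{(r)}:=\min\big(|z^{r/(2n^2)}|,r\big).$$

Let $e$ have scale $r$. By (5), $r/2\le|d_ev^{(r)}|\le2r$, so $\kappa_e\ge4\sin^2(1/4)>1/5$. Also by (5),

$$2\phi^{(r)}_e\ge\min\big(|\partial_ez^{r/(2n^2)}|,r\big)\ge\tfrac12|\partial_ez| .$$

Hence $|\partial_ez||d_eu|\le40\,r\phi^{(r)}_e\kappa_e$. All terms of $X$ are nonnegative, so the remaining pairs contribute at most

$$40\sum_r\Big(\sum_e\omega_e|\partial_e\phi^{(r)}|^2+\sum_ew_e\min(|d_ev^{(r)}|,2r)^2\Big). \tag{6}$$

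For $t>0$ and $Q\ge1$, splitting the sum at $r=t/2$ shows that

$$\sum_{r\in2^{\mathbb Z},\ r<Qt}\min(t,2r)^2\le(\log_2Q+4)\,t^2 .$$

With $t=|\partial_ez|$, the quantity $|\partial_e\phi^{(r)}|$ is at most $\min(t,r)$, and vanishes for $r\ge2n^2t$. With $t=|d_eu|$, the quantity $|d_ev^{(r)}|$ is at most $t$, and vanishes for $r\ge2nt$. Thus (6) is at most $40(3\log_2n+10)$, and the whole sum is at most $120\log_2n+402\le B$. □

We define vectors $a_e,b_e\in\mathbb R^n$ by

$$a_e^Tx:=\sqrt{\omega_e}\,\partial_e(Z^{-1/2}x),\qquad b_e^Ty:=\sqrt{\omega_e}\,d_e(A^{-1/2}y).$$

Lemma 2 states that $\sum_e|a_e^Tx||b_e^Ty|\le B\|x\|\|y\|$. A separation argument of Grothendieck–Pietsch type (see [16]) turns this into two matrix inequalities.

**Lemma 3** *There are $\lambda_e>0$ such that $\sum_e\lambda_ea_ea_e^T\le2B\,I$ and $\sum_e\lambda_e^{-1}b_eb_e^T\le2B\,I$.*

*Proof* Let $G(\lambda)$ be the block diagonal matrix formed by the two sums. Since $1/\lambda$ is convex, the set $\mathcal C$ of symmetric matrices $Y$ with $Y\ge G(\lambda)$ for some $\lambda$ is convex.

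Suppose that $2BI\notin\mathcal C$. Then there is a symmetric $W\ne0$ with $\operatorname{tr}(WY)\ge2B\operatorname{tr}W$ for all $Y\in\mathcal C$. As $\mathcal C$ is stable under adding positive semidefinite matrices, $W\ge0$, and we normalize $\operatorname{tr}W=1$. Let $x,y$ be independent centered Gaussian vectors whose covariances are the diagonal blocks $W_1,W_2$ of $W$. Then

$$\begin{aligned}2B&\le\inf_\lambda\operatorname{tr}(WG(\lambda))=2\sum_e(a_e^TW_1a_e)^{1/2}(b_e^TW_2b_e)^{1/2}\\&=\pi\,\mathbb E\sum_e|a_e^Tx||b_e^Ty|\le\pi B(\operatorname{tr}W_1\operatorname{tr}W_2)^{1/2}\le\tfrac\pi2B,\end{aligned}$$

a contradiction. □

## 4 Sparse Factors and the Convergence Factor

We use the following theorem of Batson, Spielman and Srivastava [1]. For finitely many $y_e\in\mathbb R^k$ and $0<\gamma<1$, there are $s_e\ge0$, of which $O(k/\gamma^2)$ are nonzero, such that

$$\Big|\sum_e(s_e-1)y_ey_e^T\Big|\le\gamma\sum_ey_ey_e^T . \tag{7}$$

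In the next theorem, $\theta_e$ is the fraction of the weight $\omega_e$ to be sparsified. The rest is kept unchanged.

**Theorem 1** *Let $A$ be a network matrix of order $n$, with any ordered partition of its unknowns. Let $\theta_e\in[0,1]$ and $0<\rho<1$. There are $s_e\ge0$, of which at most $C\rho^{-2}n\log^2(2n)$ are nonzero, with the following property. If $\hat R$ and $\hat Z$ are defined by (3) with the weights*

$$\hat\omega_e:=(1-\theta_e)\omega_e+s_e\theta_e\omega_e,$$

*then $\hat Z$ is positive definite and $M:=\hat R^T\hat Z^{-1}\hat R$ satisfies $\|I-M^{-1}A\|_A\le\rho$. The constant $C$ is absolute.*

*Proof* Let $\varepsilon:=\rho/5$. With the weights of Lemma 3, put

$$y_e:=\theta_e^{1/2}\big(\lambda_e^{1/2}a_e;\ \lambda_e^{-1/2}b_e\big)\in\mathbb R^{2n},$$

so that $\sum_ey_ey_e^T\le4BI$. We apply (7) with $\gamma=\varepsilon/(4B)$, which gives the stated number of nonzero $s_e$. The matrix $\sum_e(s_e-1)y_ey_e^T$ has norm at most $\varepsilon$, and hence so has its off-diagonal block

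$$\sum_e(s_e-1)\theta_ea_eb_e^T=Z^{-1/2}(\hat R-R)A^{-1/2}.$$

Since $Z^{-1/2}RA^{-1/2}$ is orthogonal, it follows that

$$(1-\varepsilon)^2A\le\hat R^TZ^{-1}\hat R\le(1+\varepsilon)^2A,\qquad \|Z^{-1/2}(\hat R-R)R^{-1}Z^{1/2}\|\le\varepsilon .$$

The last matrix is block upper triangular, with block diagonal $Z^{-1/2}(\hat Z-Z)Z^{-1/2}$. Hence $|\hat Z-Z|\le\varepsilon Z$, and

$$\frac{(1-\varepsilon)^2}{1+\varepsilon}A\le M\le\frac{(1+\varepsilon)^2}{1-\varepsilon}A .$$

For $\varepsilon\le1/5$, the eigenvalues of $M^{-1}A$ therefore lie in $[1-5\varepsilon,1+5\varepsilon]$. □

**Corollary 1** *Consider any network matrix and any strip decomposition with $n$ interface unknowns in total, and let $0<\rho<1$. There are positive semidefinite transmission matrices $P_1,\dots,P_{N-1}$, with $O(\rho^{-2}n\log^2(2n))$ nonzero entries altogether, for which the DOSM satisfies $\|T\|_A\le\rho$.*

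*Proof* Take $V_j=\Gamma_j$, omitting empty interfaces. Then $A^{(j)}=S_j+\sum_{i>j}A_i$. For $j(e)=j$, let $\theta_e\omega_e$ be the weight of $e$ in $S_j$, and put

$$P_j(u_j):=\sum_{j(e)=j}s_e\theta_e\omega_e|d_eu|^2 .$$

The matrix $M$ of Theorem 1 is then the one in (2), and each nonzero $s_e$ contributes at most four entries. □

Taking single unknowns as blocks and $\theta_e=1$ gives a factorization that needs no subdomain solves.

**Corollary 2** *For every network matrix of order $n$, every ordering and every $0<\rho<1$, there is a lower triangular matrix $L$ with $O(\rho^{-2}n\log^2(2n))$ nonzero entries, all within the pattern of the exact Cholesky factor, such that $\|I-(LL^T)^{-1}A\|_A\le\rho$.*

*Proof* Take $L=\hat R^T\hat Z^{-1/2}$. □

*Remark 1* The weights in Lemma 3 solve a semidefinite program of polynomial size, and the proof of (7) in [1] is a polynomial time algorithm. Both steps use the exact factorization. Theorem 1 thus bounds the size of the factors, but does not provide a fast way to find them.

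## 5 A Lower Bound for Constant Coefficients

We consider the five-point scheme for $\eta-\Delta$, $0<\eta\le1$, on an $m\times m$ grid of spacing $1/m$, with Dirichlet conditions in $x$ and periodic conditions in $y$. The interfaces are the $m$ grid lines, so $N=m+1$ and $n=m^2$. After scaling, $A=\operatorname{tridiag}(-I,D,-I)$, where $D$ is circulant with stencil $(-1,\,4+\eta/m^2,\,-1)$.

**Theorem 2** *There are absolute constants $\rho_0,c,m_0>0$ such that the following holds for this problem and $m\ge m_0$. If symmetric transmission matrices $P_j$ give $\|T\|_A\le\rho_0$, then they have at least $c\,n\log n$ nonzero entries altogether.*

No sign pattern or translation invariance of the $P_j$ is assumed.

*Proof* We take $\rho_0\le1/4$. Then $E:=M-A$ satisfies $|E|\le2\rho_0A$. By (2), $E$ is block diagonal, with blocks $E_j$, and $0<\hat Z_j\le M_{jj}\le14I$. Let $Q_j:=\hat Z_j-I$. Block $j$ of $\hat Ru$ is $Q_ju_j+u_j-u_{j+1}$, where $u_{m+1}=0$. Hence

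$$\sum_j\|Q_ju_j\|^2\le28M(u)+2A(u)\le58A(u). \tag{8}$$

For $\xi\in\frac{2\pi}m\mathbb Z_m$, let $p:=m^{-1/2}(\mathrm e^{\mathrm i\xi y})_{y\in\mathbb Z_m}$, $t:=2|\sin(\xi/2)|$ and $\tau:=t+1/m$. Let $\chi$ be a tent function supported in $m/4<j<3m/4$, with

$$\sum_j\chi_j^2=1,\qquad \chi_j^2\le C/m,\qquad \sum_j(\chi_{j+1}-\chi_j)^2\le C/m^2 .$$

We average over the rows $(j,y)$ with the probability weights $\chi_j^2/m$, and denote this average by $\mathbb E$. We claim that the row symbols $\sigma_{j,y}(\xi):=\sum_kQ_j(y,y+k)\mathrm e^{\mathrm ik\xi}$ satisfy

$$\mathbb E|\sigma(\xi)|^2\le C\tau^2,\qquad \mathbb E\,\sigma(\xi)=t+O(\rho_0t+t^2+1/m). \tag{9}$$

The first estimate is (8) for $u_j=\chi_jp$.

For the second, let $w:=\lceil1/(8\tau)\rceil$ and $h_i:=(1-|i|/w)_+$. For $j$ in the support of $\chi$, fix $u_{j+i}=h_ip$ for $i\ge0$, and minimize $M(u)$ and $A(u)$ over the lines to the left of $j$. The minimum of $A$ is at most $C\tau$, as one sees by using the whole tent $h$. The two minima differ by at most $2\rho_0$ times this value. Computing their difference from the two factorizations gives

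$$\Big|(\hat Z_j-Z_j)(p)+\sum_{0<i<w}h_i^2E_{j+i}(p)\Big|\le C\rho_0\tau .$$

For each $0<i<w$, testing $|E|\le2\rho_0A$ with a shift of $\chi p$ gives $|\sum_j\chi_j^2E_{j+i}(p)|\le C\rho_0\tau^2$. Since $w\le C/\tau$, we obtain

$$\sum_j\chi_j^2(\hat Z_j-Z_j)(p)=O(\rho_0\tau).$$

The exact pivots are explicit. With $2\cosh s=2+t^2+\eta/m^2$, $s>0$, and $j>m/4$,

$$Z_j(p)=\frac{\sinh (j+1)s}{\sinh js}=\mathrm e^s+O(1/m)=1+t+O(t^2+1/m).$$

As $\mathbb E\,\sigma(\xi)=\sum_j\chi_j^2Q_j(p)$, this proves (9).

Now fix a smooth $\psi\ge0$, $\psi\not\equiv0$, with support in $(1,2)$. For $1\le L\le\sqrt m$, put

$$Y_{j,y}:=\sum_k\psi(k/L)Q_j(y,y+k)=\frac1m\sum_\xi\hat\psi_L(\xi)\sigma_{j,y}(\xi),\qquad \hat\psi_L(\xi):=\sum_k\psi(k/L)\mathrm e^{-\mathrm ik\xi}.$$

Summation by parts gives $|\hat\psi_L|\le CL(1+Lt)^{-4}$, so $\frac1m\sum_\xi|\hat\psi_L|t^q\le CL^{-q}$ for $q=0,1,2$. The Fourier coefficients of $t(\xi)$ are $4/(\pi(1-4k^2))$, which is at most $-1/(\pi k^2)$ for every $k\ne0$. Aliasing therefore only decreases the coefficients with $0<k<m$. For $L$ above an absolute constant, (9) yields

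$$(\mathbb EY^2)^{1/2}\le\frac CL,\qquad -\mathbb EY\ge\frac{c_1}L-C\Big(\frac{\rho_0}L+\frac1{L^2}+\frac1m\Big),$$

with $c_1>0$. For $\rho_0$ small and $L_0\le L\le\sqrt m$ with $L_0$ large, the last expression is at least $c_1/(2L)$.

By Cauchy–Schwarz, $Y\ne0$ with probability bounded below. Since the weights are at most $C/m^2$, a fixed fraction of all rows of the $Q_j$ have an entry at an offset in $(L,2L)$. These are entries of the $P_j$, because $Q_j-P_j$ only couples neighbors. Summing over the dyadic values of $L$ proves the theorem. □

## 6 Graded Layers

We return to the setting of Section 2 and allow auxiliary unknowns, as a PML does. For $a<b$, let $A_{a,b}:=\sum_{a<i\le b}A_i$, and let $\Lambda_{a,b}$ be its Schur complement on $\Gamma_a\cup\Gamma_b$. Attaching a form $P$ on the left of a slab is the operation

$$(P*\Lambda)(y):=\min_x\,[P(x)+\Lambda(x,y)].$$

Let $\ell:=\lceil\log_2N\rceil$, and let $j^-$ be $j$ minus the largest power of two dividing $j$. This is the binary decomposition known from [3]. Given approximations $\tilde\Lambda_j$ of $\Lambda_{j^-,j}$, we define

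$$P_0:=0,\qquad P_j:=P_{j^-}*\tilde\Lambda_j,\quad 0<j<N. \tag{10}$$

The matrix $P_j$ need not be formed. It is imposed by attaching to $\Gamma_j$ the chain of layers $\tilde\Lambda_j,\tilde\Lambda_{j^-},\dots$, of which there are at most $\ell$.

**Theorem 3** *Let the $A_j$ be positive semidefinite and $A$ positive definite, with no sign pattern required. Let $0<\rho<1$ and $\varepsilon:=\rho/(48\ell)$. If $|\tilde\Lambda_j-\Lambda_{j^-,j}|\le\varepsilon\Lambda_{j^-,j}$ for all $j$, then the DOSM with (10) satisfies $\|T\|_A\le\rho$.*

*Proof* By induction $P_j\ge(1-\varepsilon)S_j$, so $\hat Z>0$ and the minimizers below are unique.

We need one perturbation estimate. Let $Q\ge\Lambda\ge0$ and $|\tilde Q-Q|\le\varepsilon\Lambda$, and let $v$ minimize $Q$ on an affine space. For $v+z$ in this space,

$$\tilde Q(v+z)\ge Q(v)-\varepsilon\Lambda(v)-2\varepsilon\sqrt{\Lambda(v)\Lambda(z)}+(1-\varepsilon)\Lambda(z)\ge Q(v)-\tfrac{\varepsilon}{1-\varepsilon}\Lambda(v).$$

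Together with $\tilde Q(v)\le Q(v)+\varepsilon\Lambda(v)$, this gives

$$|\min\tilde Q-\min Q|\le2\varepsilon\Lambda(v). \tag{11}$$

Define the nonnegative forms

$$D_{a,b}(u):=P_a(u_a)+A_{a,b}(u)-(P_a*\Lambda_{a,b})(u_b).$$

Let $M_r$ be the sum of the $D_{a,b}$ over the multiples $0\le a<N$ of $2^r$, with $b=\min(a+2^r,N)$. Then $M_\ell=A$. By (2), $M-A$ is block diagonal with blocks $P_j-P_{j-1}*A_j$, so $M_0=M$.

Suppose that an interval $(a,b]$ of level $r+1$ is split at $c=a+2^r<b$. Then $c^-=a$, and

$$\begin{aligned}D_{a,c}+D_{c,b}-D_{a,b}={}&\big[P_a*\tilde\Lambda_c-P_a*\Lambda_{a,c}\big](u_c)\\&-\big[(P_a*\tilde\Lambda_c)*\Lambda_{c,b}-(P_a*\Lambda_{a,c})*\Lambda_{c,b}\big](u_b).\end{aligned}$$

Put $Q:=P_a+A_{a,b}$. Obtain $v^1$ from $u$ by minimizing $Q$ over $u_a,\dots,u_{c-1}$, and $v^2$ by minimizing over $u_a,\dots,u_{b-1}$. By (11), bracket $k$ is at most $2\varepsilon A_{a,c}(v^k)$ in modulus. By orthogonality, $Q(u-v^k)=Q(u)-Q(v^k)\le D_{a,b}(u)$, so

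$$A_{a,c}(v^k)\le2A_{a,b}(u)+2D_{a,b}(u).$$

Summing over the intervals gives $|M_r-M_{r+1}|\le8\varepsilon(A+M_{r+1})$. By downward induction, $M_r\le2A$ and $|M_r-A|\le24\varepsilon(\ell-r)A$. Hence $|M-A|\le\frac\rho2A$, which implies $\|T\|_A\le\rho$. □

For networks, the layers are supplied by the approximate Schur complements of [4]. The input is a network with $\mu$ edges, a set of $k$ nodes, and $\varepsilon,\delta\in(0,1/2]$. In expected time $\mu\varepsilon^{-2}\log^{O(1)}(\mu/\delta)$, the algorithm returns a network on these nodes with $O(k\varepsilon^{-2}\log(\mu/\delta))$ edges. With probability at least $1-\delta$, its form approximates the Schur complement with relative error $\varepsilon$.

**Corollary 3** *Let the original discretization be a network matrix with $\mu$ edges, decomposed into $N$ nonempty strips with $|\Gamma_j|\le m$, and let $0<\rho<1$. In expected time $\mu\rho^{-2}\log^{O(1)}\mu$, one can build PMLs for all interfaces such that $\|T\|_A\le\rho$ with probability at least $1-1/\mu$. Each PML has at most $\ell$ layers, and each layer has $O(m\rho^{-2}\ell^2\log\mu)$ edges.*

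*Proof* Apply [4] to the connected components of each slab $(j^-,j]$, retaining $\Gamma_{j^-}\cup\Gamma_j$ and the ground, with $\varepsilon=\rho/(48\ell)$ and $\delta=\mu^{-2}$. There are fewer than $\mu$ slabs, and each strip lies in at most $\ell$ of them. Theorem 3 gives the result. □

For a small fixed convergence factor, the worst-case average number of entries per row that symmetric transmission matrices need thus lies between the orders $\log n$ and $\log^2n$. We do not know the exact order, nor whether the factors of Theorem 1 can be computed in nearly linear time.
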